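# THE COST OF NOT ADDING INEQUALITIES IN BLAIR'S RULES FOR 0-1 PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blair's two rules remain complete if no linear deduction may combine two earlier inequalities. We show that under this restriction two parallel contradictory inequalities in $n$ variables, with $O(n)$-bit integer coefficients, can require a refutation of length $2^{\Omega(n^{1/4})}$. In contrast, cutting-plane refutations with polynomially bounded integers can be imitated with quasi-polynomial overhead. For the exact deduction of valid inequalities, we show that for each fixed $d$, allowing $d$ nested additions instead of $d-1$ can reduce the length from $2^{\Omega(\sqrt n)}$ to $O(\sqrt n)$.

Consider a system

$$\text{(S)}\qquad f_1\ge 0,\ \dots,\ f_m\ge 0,$$

whose *rows* $f_j$ are affine functions of zero-one variables $x_1,\dots,x_n$. An inequality is *valid* if it holds at every zero-one solution. We write $f\preceq g$ if $f\le g$ throughout $[0,1]^n$. The constant term is not counted among the coefficients of a function. Blair [3] proved that the following two rules generate all valid inequalities.

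*Linear deduction.* From $g_1\ge0,\dots,g_p\ge0$ infer $h\ge 0$, provided $\sum\theta_jg_j\preceq h$ for some $\theta_j\ge0$.

*Nameless rule.* Suppose $g_0$ and $g_1$ have the same coefficients, except perhaps that of $x_M$. From $g_0\ge0$ and $g_1\ge0$ infer $h\ge0$, where $h$ is the affine function equal to $g_0$ when $x_M=0$ and to $g_1$ when $x_M=1$.

A *deduction* is a sequence of inequalities, called *lines*, which starts with the rows and continues by these rules. We identify the line $g\ge0$ with $g$. Lines may have arbitrary real coefficients and may be reused freely. The *length* is the number of lines, and a *refutation* is a deduction of $-1\ge0$.

Call a linear deduction an *addition* if at least two of the $\theta_j$ are nonzero, and *simple* otherwise. A simple deduction can rescale one line and weaken it using the bounds $0\le x_i\le1$.

Additions are not needed for completeness. Let $h\ge0$ be valid, and for $v\in\{0,1\}^n$ put

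$$D_v=\sum_{v_i=0}x_i+\sum_{v_i=1}(1-x_i).$$

For large $\Gamma$, every $h+\Gamma D_v$ follows by a simple deduction: use no row if $v$ solves (S), and one violated row otherwise. The nameless rule then removes the terms of the $D_v$ one variable at a time.

We ask what it costs to do without additions. The system

$$\text{(S}_W)\qquad x_1+\dots+x_n\ge n/2,\qquad -Wx_1-\dots-Wx_n\ge 1-Wn/2$$

is refuted by a single addition.

**THEOREM 1.** *Let $n$ be even and $W\ge1$. Every refutation of $(\mathrm S_W)$ without additions has length at least*

$$\frac1{10n}\min\left(W^{1/2},\ 2^{n^{1/4}/24}\right).$$

*In particular, for $W=2^n$ the length is $2^{\Omega(n^{1/4})}$.*

*Proof.* Suppose there is a shorter refutation, of length $L$.

An affine function that is nonnegative on the cube is a nonnegative constant plus, for each $i$, a nonnegative multiple of $x_i$ or of $1-x_i$. We can therefore break each simple deduction into $n+2$ steps, each of which multiplies a line by some $\theta\ge0$ or increases it by one such term. After repeating the last line if necessary, we have $N=(n+2)L$ lines. Put

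$$\varepsilon=1/W,\quad r=\lceil3\log_2N\rceil,\quad K=2r,\quad q=200r^2,\quad k=32r^2 .$$

Since $N\le 2nL$, we have

$$\text{(1)}\qquad 25N^2<W,\qquad n>4096r^4,\qquad 2^r\ge N^3 .$$

We shall find a large product set of points with $\sum x_i=n/2$, and a chain of lines that are all nearly minimized over this set at the same point. This will impose too many independent conditions on one factor of the product. The first lemma supplies the independence.

**LEMMA 1.** *Let $a_0,\dots,a_T\in\mathbb R^n$, where $T\le N$ and consecutive vectors differ in at most one coordinate. Suppose $V$ contains at least $q$ indices $i$ with $|a_{T,i}-a_{0,i}|>1/2$. Then there are $u=a_{s'}-a_s$ and $\theta\ge1/(2N^2)$ such that $|u_i|>\theta$ for at least $q$ indices in $V$, and $|u_i|>\theta/K$ for fewer than $Kq$ indices in $V$.*

*Proof of lemma.* Call an interval $[s,s']$ *$\theta$-active* if at least $q$ coordinates in $V$ differ by more than $\theta$ between its ends. The interval $[0,T]$ is $\frac12$-active.

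Suppose that over some $\theta$-active interval at least $Kq$ coordinates in $V$ change by more than $\theta/K$. Cut this interval from the left into shortest possible $(\theta/K^2)$-active pieces, leaving perhaps an inactive remainder. Coordinates change one at a time. Hence exactly $q$ coordinates in $V$ change by more than $\theta/K^2$ over each active piece, and fewer than $q$ do so over the remainder.

If there were fewer than $K$ active pieces, then fewer than $Kq$ coordinates would be counted in this way. Every other coordinate in $V$ would change by at most $K\cdot\theta/K^2$ in total, a contradiction. So there are at least $K$ active pieces, and one of them has at most $1/K$ of the length of the interval.

Pass to that piece, replace $\theta$ by $\theta/K^2$, and repeat. An active interval has length at least one, so after $j$ repetitions $K^j\le N$. The process therefore stops with $\theta\ge1/(2N^2)$. Q.E.D.

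Take two lines, with coefficient vectors $a,a'$, and numbers $\alpha,\beta>0$. List the indices by decreasing $|\alpha a_i-\beta a_i'|$, breaking ties by index, and call the result an *ordering*. As $\alpha/\beta$ varies, the comparison of two indices changes at no more than two values. There are thus at most $2n^2N^2\le2^{2r}$ orderings.

A sequence of $2r$ orderings determines sets $V_p$ and $C_p$ as follows. Let $V_1=\{1,\dots,n\}$. In the $p$th ordering, let $C_p$ consist of the first $q$ members of $V_p$, and obtain $V_{p+1}$ by deleting the first $Kq$ members of $V_p$. In all we delete $2rKq=800r^4<n/4$ indices. Call every $C_p$ that can arise in this way a *candidate*. There are at most $2r\cdot2^{4r^2}\le2^{5r^2}$ candidates.

**LEMMA 2.** *The indices can be divided into blocks $B_1,\dots,B_k$ of even size so that each candidate misses fewer than $k/4$ blocks.*

*Proof of lemma.* Assign the pairs $\{2i-1,2i\}$ to blocks independently and uniformly. A candidate meets at least $q/2$ pairs. It therefore misses $k/4$ or more blocks with probability at most $2^k(3/4)^{q/2}<2^{-9r^2}$. Now sum over the candidates. Q.E.D.

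Fix such blocks. Let $\Omega_j$ be the set of points of $\{0,1\}^{B_j}$ with equally many zeros and ones. For a line $g$, let $g^j$ be the sum of its terms in the variables of $B_j$. Let $\nu(g)$ be the $(n/2)$th smallest of the absolute values of its coefficients.

**LEMMA 3.** *There are a line $h$ and sets $A_j\subseteq\Omega_j$, with $|A_j|\ge|\Omega_j|/N$, such that throughout $A=A_1\times\dots\times A_k$,*

$$\text{(2)}\qquad h<-2\varepsilon\nu(h),\qquad\text{and}\qquad g\ge-2\varepsilon\nu(g)\ \text{ for every line } g \text{ before } h.$$

*Proof of lemma.* For each $j$, start with a list containing $N$ copies of every point of $\Omega_j$. We treat the lines in order, keeping the second inequality of (2) true on the product of the lists for all lines already treated.

To treat $g$, mark in the $j$th list the $|\Omega_j|$ entries on which $g^j$ is smallest. If $g<-2\varepsilon\nu(g)$ on the product of the marked entries, stop, take $h=g$, and let $A_j$ be the set of marked points.

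Otherwise the maximum of $g$ on that product is at least $-2\varepsilon\nu(g)$. On the product of the unmarked entries, $g$ is at least this maximum. Discard the marked entries and continue.

The lists are long enough to treat all $N$ lines. The last line is $-1$ and has $\nu=0$, so we must stop. Q.E.D.

For a line $g$, put $e_j=g^j-\min_{A_j}g^j$. Let $Q_j$ be the least number such that $e_j\le Q_j$ on at least a fraction $1-1/(4r)$ of $A_j$. Given $v\in A$, call block $j$ *loose for $g$* if

$$Q_j>g(v)-\min_A g .$$

Neither looseness nor (2) is affected by multiplying a line by a positive number.

**LEMMA 4.** *There is a $v\in A$ for which every line has fewer than $k/8$ loose blocks.*

*Proof of lemma.* Choose $v$ uniformly from $A$. Fix $g$, and fix $k/8=4r^2$ blocks with the largest $Q_j$. If at least $k/8$ blocks are loose, then all these fixed blocks are loose. Since $g(v)-\min_Ag=\sum_je_j(v)$ and the terms are nonnegative, each fixed block then has $e_j(v)<Q_j$.

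These events are independent, and each has probability less than $1-1/(4r)$. So they all occur with probability less than $\exp(-r)<1/N$. Now sum over the lines. Q.E.D.

Fix such a $v$. By (2), $h(v)<0$. Follow the refutation backwards from $h$, choosing at each nameless step the premise that agrees with the conclusion at $v$. Every line reached is negative at $v$. The first row vanishes on $A$, so we end at the second row.

Reverse this path and rescale its lines to cancel the multiplications. We obtain positive multiples $g_0,\dots,g_T$ of lines, where $g_0=n/2-\varepsilon-\sum x_i$ and $g_T$ is a multiple of $h$. Consecutive members differ in at most one coefficient, and

$$-\varepsilon=g_0(v)\le g_1(v)\le\dots\le g_T(v)<-2\varepsilon\nu(g_T).$$

Hence $\nu(g_T)<1/2$.

Say that a coefficient has *moved* if it differs from $-1$ by more than $1/2$. At least $n/2$ coefficients of $g_T$ have moved. Let $T'$ be the first index at which at least $n/4$ have moved. For $s\le T'$, fewer than $n/2$ coefficients of $g_s$ have moved, so $s<T$ and $\nu(g_s)\le3/2$. By (2),

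$$\text{(3)}\qquad g_s(v)-\min_Ag_s<3\varepsilon\qquad(s\le T').$$

Apply Lemma 1 to the coefficient vectors of $g_0,\dots,g_{T'}$, with $V=V_1,\dots,V_{2r}$ in turn. The $p$th application gives $u_p$ and $\theta_p$, and the ordering by $|u_{p,i}|$ defines $C_p$ and $V_{p+1}$. The lemma applies each time because $n/4-(2r-1)Kq\ge q$. We get

$$\text{(4)}\qquad |u_{p,i}|>\theta_p\quad(i\in C_p),\qquad\quad |u_{p,i}|\le\frac{\theta_p}{2r}\quad(i\in V_{p+1}).$$

Call a block *good for $p$* if it meets $C_p$ and is loose for neither of the two functions $g_s$ that define $u_p$. By Lemmas 2 and 4, more than half of the blocks are good for each $p$. So some block $B_j$ is good for $r$ values of $p$. For each of these values choose $i_p\in C_p\cap B_j$. These $r$ indices are distinct.

At most $2r$ functions $g_s$ are involved. By (3), each has $e_j<3\varepsilon$ on all but a fraction $1/(4r)$ of $A_j$. There is thus a set $A'\subseteq A_j$, with $|A'|\ge|A_j|/2$, such that for each chosen $p$,

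$$\text{(5)}\qquad \Big|\sum_{i\in B_j}u_{p,i}(y_i-y_i')\Big|<6\varepsilon\qquad(y,y'\in A').$$

Let $b=|B_j|$. Since $|\Omega_j|\ge2^b/(b+1)\ge2^b/N$, we have $|A'|\ge2^b/(2N^2)>2^{b-r}$. Hence two distinct points $y,y'\in A'$ agree outside the indices $i_p$.

Take the least $p$ for which they differ at $i_p$. All later chosen indices lie in $V_{p+1}$. By (4) and (1), the left side of (5) exceeds

$$\theta_p-(r-1)\frac{\theta_p}{2r}>\frac1{4N^2}>6\varepsilon .$$

This is a contradiction. Q.E.D.

Large numbers are essential to this example. By a *cutting-plane refutation of height $W$* we mean a sequence ending in $-1\ge0$ in which each line is a row, a bound $x_i\ge0$ or $1-x_i\ge0$, or the result of one of these steps:

- adding two lines;
- multiplying a line by a positive integer;
- dividing a line by a positive common divisor of its coefficients and rounding the constant down;
- applying the nameless rule.

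All coefficients, constants, multipliers and divisors must be integers of absolute value at most $W$.

**THEOREM 2.** *Let $n\ge2$. If* (S) *has a cutting-plane refutation of length $L$ (counting all rows) and height $W$, then it has a refutation of length $L(nW)^{O(\log n)}$ that uses only simple deductions and the nameless rule.*

*Proof.* We first show how to argue approximately from a disjunction "$Y\le j$ or $Y\ge j+1$."

**LEMMA 5.** *Let $Y$ be a homogeneous linear form in $\ell\ge1$ variables, with integer coefficients whose absolute values sum to at most the positive integer $m$. Let $j$ and $1\le\alpha,\beta\le R$ be integers, let $0<\delta\le1/2$, and let $f$ be any affine function. Then $f+\delta\ge0$ can be deduced without additions from*

$$P_+=f+\alpha(Y-j)\ge0,\qquad P_-=f+\beta(j+1-Y)\ge0$$

*in $(2\ell mR/\delta)^{O(\log2\ell)}$ steps.*

*Proof of lemma.* The proof is by induction on $\ell$. Suppose $Y$ involves only $x_i$. For each value of $x_i$, one of $P_+,P_-$ is at most $f$ on the corresponding facet of the cube. The nameless rule applied to these choices gives a line $h\preceq f$, and a simple deduction finishes.

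Let $\ell>1$. If $j\ge\max Y$ then $P_+\preceq f$, and if $j<\min Y$ then $P_-\preceq f$. So we may assume that $|Y-j|\le m$ on the cube. Write $Y=Y_1+Y_2$, with at most $\lceil\ell/2\rceil$ variables in each part. Put $\delta'=\delta/(4R)$ and $T=\lceil2(m+1)^2/\delta\rceil$, and define

$$G(t,a,b)=T(f+\delta)+a\left(Y_1-\tfrac12\right)+b(Y_2-j)+\tfrac14(a-b)^2+\left(\tfrac14-\delta'\right)t .$$

Consider walks on triples $(t,a,b)$ that start at $(0,0,0)$. Each step increases $t$ by one. A step from even $t$ changes $a$ by $\pm1$, and a step from odd $t$ changes $b$ by $\pm1$. A walk stops when $b=\alpha T$, $b=-\beta T$, or $t=20RTm$. Every triple reached has $t\ge2|b|$ and $a-b\equiv t\pmod2$. We deduce $G\ge0$ at all these triples, in order of decreasing $t$.

*Case 1. The walk stops at $(t,a,b)$.* Use $c^2/4+cy\ge-y^2$, with $c=a-b$ and $y=Y_1-\frac12$. Since $y^2\le(m+1)^2\le T\delta/2$, we get

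$$G\succeq Tf+\tfrac12T\delta+b\left(Y-j-\tfrac12\right)+\left(\tfrac14-\delta'\right)t .$$

Also $(\frac14-\delta')t\ge|b|/2-T\delta/2$, because $t\ge2|b|$ and $|b|\le RT$. Hence $G\succeq TP_+$ if $b=\alpha T$, and $G\succeq TP_-$ if $b=-\beta T$. If $t=20RTm$, then

$$G-TP_+\succeq-2RTm-RT/2+t/8\ge0 .$$

In each case one simple deduction suffices.

*Case 2. The walk continues.* If $t$ is even, put $Y'=Y_1$ and $j'=(b-a)/2$. If $t$ is odd, put $Y'=Y_2$ and $j'=j+(a-b-1)/2$. In both cases $j'$ is an integer. Substitution shows that the functions at the two successors are

$$G(t,a,b)-\delta'+(Y'-j'),\qquad G(t,a,b)-\delta'+(j'+1-Y').$$

The induction hypothesis, with both multipliers equal to one and error $\delta'$, gives $G(t,a,b)\ge0$.

Finally, $G(0,0,0)=T(f+\delta)$. There are $(mR/\delta)^{O(1)}$ triples. The recursion has $\lceil\log_2\ell\rceil$ levels, and below the first level $R=1$. The error required is therefore never smaller than $\delta/(4R\ell^2)$. Each level multiplies the length by $(2\ell mR/\delta)^{O(1)}$. Q.E.D.

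For each line $g$ of the given refutation we deduce $g+\frac14\ge0$. This is immediate for rows and bounds, and the nameless rule preserves the added constant. For the other steps we use Lemma 5 with $\delta=1/4$.

Suppose first that we have deduced $g+1-1/\rho\ge0$ for an integer $\rho\ge2$. Write $g=Y-j-1$, and take $f=g$, $\alpha=\rho-1$, $\beta=1$. Then $P_+=\rho(g+1-1/\rho)$ and $P_-=0$, so the lemma gives $g+\frac14\ge0$. Call this *tightening*.

If $g$ comes from $g_1$ by division by $c$, then $(g_1+\frac14)/c\preceq g+1-1/(2c)$. Tighten with $\rho=2c$.

Otherwise $g=g_1+\beta g_2$, where $1\le\beta\le W$, $g_2$ is an earlier line, and $g_1$ is zero or an earlier line. Write $g_2=Y-j-1$, and take $f=g+\frac14$ and $\alpha=2(n+1)W$. Then $P_-=g_1+\frac14$. Since $f\succeq-(n+1)W$, we also have $P_+\succeq\alpha(g_2+\frac14)$. Both premises thus follow by simple deductions. The lemma gives $g+\frac12\ge0$, and we tighten with $\rho=2$.

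Each line costs $(nW)^{O(\log n)}$ steps. The last gives $-3/4\ge0$, which we rescale. Q.E.D.

So for even $n$ and integers $1\le W\le2^{n^{1/4}/12}$, the shortest refutation of $(\mathrm S_W)$ without additions has length between $W^{1/2}/(10n)$ and $(nW)^{O(\log n)}$.

Blair's theorem concerns all valid inequalities, and for these Theorem 2 has no counterpart. Define the *depth* of a line to be the largest number of additions on a chain ending at that line, each member of the chain being a premise of the next. A line with multiplier zero is not counted as a premise.

**THEOREM 3.** *For all $d\ge1$ and $k\ge2$ there are a feasible system and a valid inequality* (I), *with at most $18dk^2$ variables and all coefficients in $\{0,\pm1\}$, such that:*

(i) (I) *has a deduction of length at most $12dk$ in which it has depth $d$;*

(ii) *every deduction in which* (I) *has depth less than $d$ has length at least $(3/2)^k/(2dk+1)$.*

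*Proof.* Take layers $0,\dots,d$. Layer $l$ consists of two groups $E(l,0)$ and $E(l,1)$, each of $k$ *nodes*. Each node $e$ has $4k$ variables of its own, and $Y_e$ denotes their sum minus $2k$. Each node outside layer $0$ has one further variable $z_e$, its *switch*.

The rows are $Y_e\ge0$ for $e$ in layer $0$ and, for $e$ in layer $l\ge1$,

$$Y_e-\sum_{e'\in E(l-1,0)}Y_{e'}+z_e\ge0,\qquad Y_e-\sum_{e'\in E(l-1,1)}Y_{e'}+1-z_e\ge0 .$$

Let (I) be $Y_e\ge0$ for one node $e$ of layer $d$.

Suppose $Y_{e'}\ge0$ is known throughout layer $l-1$, and let $e$ lie in layer $l$. Two additions give $Y_e+z_e\ge0$ and $Y_e+1-z_e\ge0$, and the nameless rule gives $Y_e\ge0$. This proves (i).

For (ii), consider a deduction of (I) shorter than the stated bound. Let $\Omega$ be the set of zero-one points at which all $Y_e$ vanish. These points are feasible, so every line $g$ is nonnegative on $\Omega$. Let $Z(g)$ be its set of zeros in $\Omega$. Call $g$ *narrow* if $Z(g)$ is nonempty and fewer than $k$ variables are constant on it.

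A uniformly random point of $\Omega$ takes prescribed values on $k$ given variables with probability at most $(2/3)^k$, as one sees by exposing them in turn. Let $v^e$ denote the point $v$ with $z_e$ flipped. There are $2dk$ switches. By a union bound, we can choose $v\in\Omega$ so that every line vanishing at $v$, or at any $v^e$, is narrow.

For a narrow line, $Z(g)$ is the set of minimizers of $g$ on $\Omega$. Within each node, a minimizer puts its ones on $2k$ smallest coefficients. So all the variables of $Y_e$ that vary on $Z(g)$ have a common coefficient $\tau_e(g)$, and there are more than $3k$ of them. A switch that varies on $Z(g)$ has coefficient zero.

Let $w$ be $v$ or one of the $v^e$, and suppose $g(w)=0$. We compare the vector $\tau(g)$ with those of the premises of $g$.

*Case 1. The line $g$ comes from the nameless rule.* One premise vanishes at $w$, and hence is narrow. It differs from $g$ in at most one coefficient, so it has the same vector $\tau$.

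*Case 2. We have $g=\sum\theta_jg_j+c$, where all $\theta_j>0$ and $c\succeq0$.* Then $c$ and all the $g_j$ vanish on $Z(g)$. A variable that varies on $Z(g)$ therefore varies on each $Z(g_j)$. It also has coefficient zero in $c$, since $c$ is nonnegative on the whole cube. Hence $\tau(g)=\sum\theta_j\tau(g_j)$.

Exactly one row for each node vanishes at $w$, and the vectors $\tau$ of these rows form a triangular basis. Let $\lambda^w(g)$ be the coordinates of $\tau(g)$ in this basis. By induction, the two cases show that $\lambda^w(g)\ge0$.

Say that a node $e$ in layer $l$ *points to* the nodes of $E(l-1,z_e)$. Then

$$\text{(6)}\qquad \lambda^w_{e'}(g)=\tau_{e'}(g)+\sum_{e\text{ pointing to }e'\text{ at }w}\lambda^w_e(g).$$

Say that $g$ *holds* $e$ if $g(v)=0$, $\lambda^v_e(g)>0$, and either $e$ is in layer $0$ or $z_e$ varies on $Z(g)$. We claim that a line holding a node of layer $l$ has depth at least $l$. This is trivial for $l=0$.

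Let $g$ hold $e$ in layer $l\ge1$. Then $g(v^e)=0$. By (6), passing from $v$ to $v^e$ leaves $\lambda(g)$ unchanged in layers $l$ and above. It lowers $\lambda_{e'}(g)$ by $\lambda^v_e(g)$ for each of the $k$ nodes $e'$ to which $e$ points at $v$. Since $\lambda^{v^e}(g)\ge0$, we have $\lambda^v_{e'}(g)>0$ for all these $e'$.

Go backwards from $g$ through simple deductions and nameless steps, choosing premises that vanish at $v$. The vector $\lambda^v$ changes only by positive factors. It has at least two nonzero entries, so we cannot reach a row. We therefore reach a line $g'$, possibly $g$ itself, obtained by an addition.

Since $g'$ is narrow, it holds one of the $k$ nodes $e'$. By Case 2, some premise of $g'$ has $\lambda^v_{e'}>0$ and vanishes on $Z(g')$. This premise also holds $e'$, so by induction its depth is at least $l-1$. The claim follows.

Finally, (I) vanishes on all of $\Omega$ and holds its own node, which lies in layer $d$. So its depth is at least $d$. Q.E.D.

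*Remark 1.* Blair's two rules together produce the lift-and-project cuts of [1]. Exponential lower bounds for these cuts are due to Dash [5], and Sheshadri [12] has obtained exponential lower bounds for the stronger Lovász–Schrijver system. Hirsch and Kojevnikov [8] showed that Gomory–Chvátal cuts simulate lift-and-project proofs with unary coefficients. All these systems include addition, and so refute $(\mathrm S_W)$ at once. The same is true of the systems with cancelling addition studied in [6], [13], and of the branch-and-bound method in Jeroslow's example [9], which $(\mathrm S_W)$ resembles. We know of no earlier bound on the cost of removing additions from Blair's rules, or of limiting their depth.

*Remark 2.* Lemma 3 is the many-factor form of the rectangle argument for linear decision lists; see [4]. In Lemma 5, the halving of a linear form is suggested by [2], and the approximation of a general cut by repeated simpler disjunctions by [11]. Theorem 3 combines bottleneck counting [7] with a layered system modeled on the alternating formulas used for monotone depth hierarchies [10].

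*Remark 3.* Theorem 1 does not allow rounding: for integer $W$, one rounding turns $(\mathrm S_W)$ into $(\mathrm S_1)$. We do not know whether $(\mathrm S_1)$ has a refutation of polynomial length without additions. Theorem 2 gives one of length $n^{O(\log n)}$.

**REFERENCES**

[1] E. Balas, S. Ceria and G. Cornuéjols, *A lift-and-project cutting plane algorithm for mixed 0-1 programs*, Math. Programming, 58 (1993).

[2] P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi and R. Robere, *Stabbing planes*, Proc. ITCS, 2018.

[3] C. Blair, *Two rules for deducing valid inequalities for 0-1 problems*, SIAM J. Appl. Math., 31 (1976).

[4] A. Chattopadhyay, M. Mahajan, N. Mande and N. Saurabh, *Lower bounds for linear decision lists*, Chicago J. Theoret. Comput. Sci., 2020.

[5] S. Dash, *Exponential lower bounds on the lengths of some classes of branch-and-cut proofs*, Math. Oper. Res., 30 (2005).

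[6] S. Gocht, J. Nordström and A. Yehudayoff, *On division versus saturation in pseudo-Boolean solving*, Proc. IJCAI, 2019.

[7] A. Haken, *The intractability of resolution*, Theoret. Comput. Sci., 39 (1985).

[8] E. A. Hirsch and A. Kojevnikov, *Several notes on the power of Gomory–Chvátal cuts*, Ann. Pure Appl. Logic, 141 (2006).

[9] R. G. Jeroslow, *Trivial integer programs unsolvable by branch-and-bound*, Math. Programming, 6 (1974).

[10] M. Klawe, W. J. Paul, N. Pippenger and M. Yannakakis, *On monotone formulae with restricted depth*, Proc. STOC, 1984.

[11] J. H. Owen and S. Mehrotra, *A disjunctive cutting plane procedure for general mixed-integer linear programs*, Math. Programming, 89 (2001).

[12] K. Sheshadri, *Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares*, arXiv:2607.23471, 2026.

[13] M. Vinyals, J. Elffers, J. Giráldez-Cru, S. Gocht and J. Nordström, *In between resolution and cutting planes: a study of proof systems for pseudo-Boolean SAT solving*, Proc. SAT, 2018.
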